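\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\wh}{\widehat}

\title[Elliptic problems by model counting]{Solving elliptic PDEs with neural network coefficients via \texorpdfstring{$\#\mathrm{SAT}$}{\#SAT}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that elliptic boundary value problems with nonsmooth coefficients reduce to a small number of model counting problems. We consider the Dirichlet problem on the unit cube of any fixed dimension $d\geq2$. The data are uniformly bounded ReLU networks, the reaction term is nonnegative, and the diffusion coefficient is scalar and uniformly positive with bounded Lipschitz constant. For every $\delta>0$, a point value of the solution is determined to accuracy $\varepsilon$ by $\OO((K/\varepsilon)^\delta)$ counting problems, each containing a bounded number of network evaluations. Here $K$ bounds the products of the weight norms. The same holds for eigenvalues in the symmetric case and, under further bounds on the weights, for means over a fixed number of random parameters.

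For networks of bounded depth, this gives unconditional deterministic solvers of every algebraic order, with cost polynomial in the network size. Assuming the recently announced subexponential bound for $\#3$-SAT, the same follows for deep networks with evaluation circuits of size $\OO(\log(K/\varepsilon))$. For arbitrary networks, it follows if univariate networks can be integrated to every order at cost polynomial in their size.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:introduction}

Numerical methods for elliptic equations owe their order of convergence to the regularity of the data. For suitable piecewise analytic problems in two and three dimensions, $hp$ finite elements converge exponentially~\cite{Schwab,SSW}, and in two dimensions so do quantized tensor methods~\cite{KS}. The constants depend on the geometry. For random coefficients, higher-order quasi-Monte Carlo methods require smooth dependence on the parameters~\cite{DKLNS}. Coefficients given by ReLU networks fit poorly into these theories. Their linear pieces can be numerous and arbitrarily thin, and the interfaces move with the parameters.

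It is natural to ask whether access to the weights can replace regularity. Feischl, Gr\"a\ss le, and Zehetgruber~\cite{FGZhard} used the strong exponential time hypothesis to rule out higher-order algorithms for several tasks, including quadrature and the Poisson equation with a network as source term. The subexponential counting algorithm announced in~\cite{OpenAI} contradicts this hypothesis. The same authors~\cite{FGZquad} then encoded the midpoint rule in a $3$-CNF formula and obtained superalgebraic quadrature for each fixed network. Their result does not address differential equations. A source term enters the solution through an integral against a Green's function, and the Poisson equation is known to be closely tied to counting~\cite{KSZ}. A coefficient, in contrast, enters nonlinearly.

In this work, we treat the coefficients. We study
\begin{align}\label{eq:divergence}
 -\operatorname{div}(a\nabla u)+b\cdot\nabla u+cu=f\quad\text{in }\Omega:=(0,1)^d,
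 \qquad u=0\quad\text{on }\partial\Omega,
\end{align}
where $a\geq1$, $b$, $c\geq0$, and $f$ are uniformly bounded ReLU networks and the scalar coefficient $a$ has bounded Lipschitz constant. The other data may oscillate rapidly. We reduce point values, eigenvalues for $b=0$, and parametric means under further weight bounds to few small counting problems. With $K$ a bound for the products of the weight norms, we obtain the runtime
\[
 \poly(\text{network size})\,(K/\varepsilon)^\delta\qquad\text{for every }\delta>0.
\]
This is unconditional for bounded depth. It follows from the bound of~\cite{OpenAI} for networks with evaluation circuits of size $\OO(\log(K/\varepsilon))$, for which the number of linear pieces can be a power of $1/\varepsilon$. For general networks it holds if univariate quadrature is possible to every order at cost polynomial in the network size. All bounds are uniform in the network. We are not aware of an earlier solver of arbitrary order for any of these classes in general dimension.

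The difficulty is the size of the formulas. For accuracy $2^{-m}$, an iterative solver with a fixed contraction factor takes about $m$ steps, and each step sums over a grid index with about $m$ bits. The resulting formula has about $m^2$ variables, and even the bound of~\cite{OpenAI} then exceeds the cost of a finite element method. A coarse grid with $2^{\OO(m/k)}$ cells reduces the number of steps to $k$. However, the coarse inverse is an unstructured table, and expanding it in all $k$ steps produces exponentially many terms again. Roughly, our idea is to eliminate the fine scales first. This takes $k$ steps which involve only explicit kernels and network evaluations. Counting yields the entries of the coarse Schur complement, and the inverse of that matrix is used only once.

The analytical ingredients are classical. Coarse solves are combined with iteration in the theory of integral equations of the second kind~\cite{Sloan,Atkinson} and with Monte Carlo integration in~\cite{HM}. Our treatment of eigenvalues is a Feshbach--Schur method, see~\cite{DSS}. The representation of values by threshold counts and the CNF encoding are taken from~\cite{FGZquad}. The new step is a short counting representation of the solution operator itself.

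The results are asymptotic, and we make no claim of practical efficiency. The order is independent of the dimension, but the constants are not. We do not cover other domains, matrix-valued diffusion, or discontinuous $a$ in~\eqref{eq:divergence}. Section~\ref{sec:counting} constructs the representation for piecewise constant data, and Section~\ref{sec:networks} applies it to neural networks.

\section{Deterministic solution of elliptic problems via \texorpdfstring{$\#\mathrm{SAT}$}{\#SAT}}
\label{sec:counting}

We begin with the nondivergence form, which requires no regularity of the data. Fix integers $d\geq2$ and $\Lambda\geq1$ and consider
\begin{align}\label{eq:pde}
 \mathcal Lu:=-a\Delta u+b\cdot\nabla u+cu=f\quad\text{in }\Omega,
 \qquad u=0\quad\text{on }\partial\Omega.
\end{align}
We call measurable data \emph{admissible} if
\[
 1\leq a\leq\Lambda,\qquad |b_i|\leq\Lambda,\qquad 0\leq c\leq\Lambda,\qquad |f|\leq\Lambda.
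\]
In this section, $C$ and all implied constants depend only on $d$ and $\Lambda$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|$ for operator norms induced by the maximum norm. Logarithms are to base two. Solutions are sought in $W^{2,d}(\Omega)\cap C(\overline\Omega)$. Every function in this space which vanishes on $\partial\Omega$ satisfies Aleksandrov's estimate~\cite[Theorem~9.1]{GT}
\begin{align}\label{eq:abp}
 \|u\|_\infty\leq C\|\mathcal Lu\|_d.
\end{align}

For $v\in L^\infty(\Omega)$, let $\tilde v$ be the extension to $\R^d$ which is odd and $2$-periodic in every variable. With $\gamma_t(z):=(4\pi t)^{-d/2}e^{-|z|^2/(4t)}$ and $\partial_0$ denoting the identity, define
\begin{align}\label{eq:T}
 T_iv:=\int_0^\infty e^{-t}\,(\partial_i\gamma_t)*\tilde v\,dt,\qquad i=0,\ldots,d.
\end{align}
The function $u=T_0v$ is continuously differentiable with $\partial_iu=T_iv$, vanishes on $\partial\Omega$ by symmetry, and solves $u-\Delta u=\tilde v$ on $\R^d$. It lies in $W^{2,d}_{\rm loc}(\R^d)$ by the Calder\'on--Zygmund estimate~\cite[Theorem~9.9]{GT}. Hence
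\begin{align}\label{eq:A}
 \mathcal LT_0v=a(I+A)v,\qquad
 A:=\Bigl(\frac ca-1\Bigr)T_0+\sum_{i=1}^d\frac{b_i}{a}\,T_i.
\end{align}
Let $V_\ell$ be the space of functions which are constant on the dyadic cells of side $2^{-\ell}$, and let $\Pi_\ell$ be the projection onto $V_\ell$ by cell averages.

\begin{lemma}\label{lem:stability}
For admissible data, $I+A$ is invertible on $L^\infty(\Omega)$. For $i=0,\ldots,d$, $\ell\in\N$, and $g\in L^\infty(\Omega)$, we have
\begin{align}
 \|T_i\|+\|(I+A)^{-1}\|&\leq C,\label{eq:stable}\\
 \|T_i(I-\Pi_\ell)\|&\leq C2^{-\ell/2},\label{eq:smoothing}\\
 \|T_i(I+A)^{-1}g\|_\infty&\leq C\|g\|_{2d}.\label{eq:Lp}
\end{align}
The unique solution of~\eqref{eq:pde} is $u=Gf:=T_0(I+A)^{-1}(f/a)$. If two sets of admissible data differ by at most $\theta$ in $L^1(\Omega)$, then their solutions satisfy
\begin{align}\label{eq:perturbation}
 \|u-u'\|_\infty\leq C\theta^{1/(2d)}.
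\end{align}
\end{lemma}
\begin{proof}
Put $\omega(t):=1+t^{-1/2}$. Then
\[
 |\partial_i\gamma_t|\leq C\omega(t)\gamma_{2t},\qquad
 |\nabla\partial_i\gamma_t|\leq C\omega(t)t^{-1/2}\gamma_{2t}.
\]
The periodization of $\gamma_{2t}$ is bounded by $C\omega(t)^d$. Jensen's inequality therefore gives
\[
 |(\partial_i\gamma_t)*\tilde g|
 \leq C\omega(t)\bigl(\gamma_{2t}*|\tilde g|^{2d}\bigr)^{1/(2d)}
 \leq C\omega(t)^{3/2}\|g\|_{2d}.
\]
Since $e^{-t}\omega(t)^{3/2}$ is integrable, we obtain
\begin{align}\label{eq:TLp}
 \|T_ig\|_\infty+\|Ag\|_\infty\leq C\|g\|_{2d}.
\end{align}

Let $w=(I-\Pi_\ell)v$. Its extension has mean zero on every dyadic cell of side $2^{-\ell}$ in $\R^d$. We may thus subtract cell averages from the convolution kernel. The Poincar\'e inequality in $L^1$ on each cell, together with the trivial bound, yields
\[
 |(\partial_i\gamma_t)*\tilde w|
 \leq C\omega(t)\min\{1,2^{-\ell}t^{-1/2}\}\|v\|_\infty
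 \leq C2^{-\ell/2}\omega(t)t^{-1/4}\|v\|_\infty.
\]
Integration against $e^{-t}$ proves~\eqref{eq:smoothing}. In particular, $A$ is the norm limit of the finite-rank operators $A\Pi_\ell$ and is compact.

Now let $g=(I+A)v$ and $u=T_0v$. By~\eqref{eq:abp} and~\eqref{eq:A}, we have $\|u\|_\infty\leq C\|g\|_\infty$. Differentiating the identity
$u=\gamma_t*u-\int_0^t\gamma_\tau*(u-\tilde v)\,d\tau$ shows, for $0<t\leq1$,
\[
 \|\nabla u\|_\infty\leq Ct^{-1/2}\|u\|_\infty+Ct^{1/2}\|v\|_\infty.
\]
Consequently,
\[
 \|v\|_\infty\leq\|g\|_\infty+C\|u\|_\infty+C\|\nabla u\|_\infty
 \leq Ct^{-1/2}\|g\|_\infty+Ct^{1/2}\|v\|_\infty.
\]
For a small fixed $t$, the last term is absorbed. The Fredholm alternative gives invertibility and~\eqref{eq:stable}. Existence follows from~\eqref{eq:A} and uniqueness from~\eqref{eq:abp}. The identity $T_i(I+A)^{-1}g=T_ig-T_i(I+A)^{-1}Ag$ and~\eqref{eq:TLp} prove~\eqref{eq:Lp}.

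Finally, with $v':=(I+A')^{-1}(f'/a')$,
\[
 u-u'=T_0(I+A)^{-1}\bigl[f/a-f'/a'-(A-A')v'\bigr].
\]
The function in brackets is bounded by $C$ and has $L^1$-norm at most $C\theta$. Its $L^{2d}$-norm is thus at most $C\theta^{1/(2d)}$, and~\eqref{eq:Lp} gives~\eqref{eq:perturbation}.
\end{proof}

For the counting reduction, let $m\geq m_0$, where $m_0$ is sufficiently large in terms of $d$ and $\Lambda$. \emph{Grid data of level $m$} are admissible data in $V_m$ with values in $2^{-m}\Z$. We write $\varphi(\nu)$ for the value of $\varphi\in\{a,b_1,\ldots,b_d,c,f\}$ on the cell with index $\nu\in\{0,\ldots,2^m-1\}^d$.

A \emph{counting system} consists of integer variables with range $[-2^{4m},2^{4m})$ and of constraints of two types:
\begin{itemize}
\item linear inequalities with coefficients in $\{\pm2^e:0\leq e\leq3m\}$ and an integer right-hand side of modulus at most $2^{4m}$;
\item \emph{data equations}, which require that a $d$-tuple $\nu$ of variables is a cell index and that a variable $z$ equals $2^m\varphi(\nu)$.
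\end{itemize}
Its \emph{size} is the number of variables plus the number of their occurrences in the constraints. Its \emph{count} is the number of solutions.

\begin{lemma}\label{lem:cnf}
Suppose that the maps $\nu\mapsto2^m\varphi(\nu)$ are given by Boolean circuits of bounded fan-in and size at most $S$, where $S\geq m$. The count of a system of size $r\leq2^m$ is the number of accepted inputs of a circuit with $\OO(rm)$ input bits and $\OO(rS)$ gates. It also equals $\#\mathrm{SAT}(\alpha)$ for a $3$-CNF formula $\alpha$ with $n=\OO(rS)$ variables and at most $4n$ clauses. Both are constructed in $\poly(r,S)$ bit operations.
\end{lemma}
\begin{proof}
Represent each variable by $4m+1$ free input bits in two's complement. Multiplication by a coefficient is a shift and possibly a negation, and all partial sums have $\OO(m)$ bits. Each occurrence in a linear inequality therefore costs $\OO(m)$ gates. A data equation needs a range test, one copy of a data circuit, and an equality test. The output is the conjunction of all tests.

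As in the proof of~\cite[Theorem~2.2]{FGZquad}, pass to AND and NOT gates, introduce one variable and at most three defining clauses per gate, and fix the output by a unit clause. The inputs determine all other variables uniquely, so the count is preserved.
\end{proof}

We approximate operators on the finer space $V:=V_{3m}$, whose cells are indexed by $J:=\{0,\ldots,2^{3m}-1\}^d$. A counting system with two distinguished $d$-tuples of variables defines a \emph{counting matrix}. Its entry at $(j,j')\in J\times J$ is the number of solutions in which the tuples equal $j$ and $j'$. A \emph{counting representation} of length $R$ and size $r$ is a linear combination, with rational coefficients, of at most $R$ counting matrices whose systems have size at most $r$. All coefficients below have bit length polynomial in $m$. We use three rules.

\begin{itemize}
\item[(R1)] In a sum of representations, the lengths add. In a product, the lengths multiply and the sizes add, up to $\OO(1)$. Indeed, two counting matrices are multiplied by joining their systems on disjoint variables, identifying the two middle tuples, and restricting this tuple to $J$.
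\item[(R2)] An entry is multiplied by a nonnegative variable $z$ by adding a new variable $t$ with $0\leq t<z$. A monomial of degree $e$ in nonnegative variables thus increases the size by $\OO(e)$. No multiplication circuit is needed.
\item[(R3)] The sum of the entries over a product of two boxes of indices is a linear combination of $R$ counts of size $r+\OO(1)$. This includes single entries and row sums.
\end{itemize}

The identity has length one and size $\OO(1)$. So does $\Pi_\ell$ for $\ell\leq3m$, because its entry at $(j,j')$ is $2^{-(3m-\ell)d}$ times the number of $\nu$ for which all components of $j-2^{3m-\ell}\nu$ and $j'-2^{3m-\ell}\nu$ lie in $[0,2^{3m-\ell})$. The same inequalities with $\ell=m$ link $j$ to the cell index in a data equation. Since $z=\#\{t:0\leq t<z+2^m\Lambda\}-2^m\Lambda$ for $|z|\leq2^m\Lambda$, multiplication by any of the data has length two and size $\OO(1)$.

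For an operator $B$ defined on $V$, write $\|B\|_V:=\sup\{\|Bv\|_\infty:v\in V,\ \|v\|_\infty\leq1\}$. Matrices $\wh B_i$ map $V$ into itself. Hence errors in this norm propagate through products by
\begin{align}\label{eq:telescope}
 B_1\cdots B_e-\wh B_1\cdots\wh B_e
 =\sum_{i=1}^eB_1\cdots B_{i-1}(B_i-\wh B_i)\wh B_{i+1}\cdots\wh B_e.
\end{align}

\begin{lemma}\label{lem:kernels}
Let $q\in\N$ with $1\leq q\leq m^{2/3}$. For grid data of level $m$, let $B$ be one of $T_0,\ldots,T_d$, multiplication by $1/a$, or $A$. In $2^{\OO(m/q)}$ bit operations, one can construct a counting representation $\wh B$ of length $2^{\OO(m/q)}$ and size $\OO(q)$ with
\[
 \|B-\wh B\|_V\leq C2^{-m}.
\]
The representation depends on the data only through its data equations.
\end{lemma}
\begin{proof}
Since $m/q\geq m^{1/3}$, factors polynomial in $m$ are absorbed in $2^{\OO(m/q)}$.

\emph{The reciprocal.}
Split $[1,\Lambda+1)$ into intervals $[a_0,a_0+\eta)$ with $\eta:=2^{-\lceil2m/q\rceil}$. On such an interval,
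\[
 \Bigl|\frac1a-\frac1{a_0}\sum_{e<q}\Bigl(1-\frac a{a_0}\Bigr)^e\Bigr|\leq\eta^q\leq2^{-2m}.
\]
Membership in the interval is a pair of linear inequalities for $z=2^ma(\nu)$. Expand the polynomial in powers of $z$, apply (R2), and sum over the intervals.

\emph{Piecewise polynomial kernels.}
Fix $i$. The contribution of $t\in[4^{-l},4^{1-l}]$ to the kernel in~\eqref{eq:T} is $2^{ld}\psi_l(2^lz)$, where
\[
 \psi_l(z):=\kappa_l\int_1^4e^{-4^{-l}\tau}\,\partial_i\gamma_\tau(z)\,d\tau,
\]
with $\kappa_l=4^{-l}$ for $i=0$ and $\kappa_l=2^{-l}$ otherwise. We retain the $\OO(m)$ integers $l$ with $-\lceil\log m\rceil\leq l\leq m$. They cover $[4^{-m},m^2]$, so the omitted part of the kernel has $L^1(\R^d)$-norm at most $C2^{-m}$. Each $\psi_l$ is entire, and $\kappa_le^{-4^{-l}}\leq1$ gives
\begin{align}\label{eq:strip}
 |\psi_l(z)|\leq Ce^{-|\operatorname{Re}z|^2/20}\qquad\text{for }|\operatorname{Im}z|_\infty\leq1.
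\end{align}

Split $[-m,m)^d$ into half-open cubes of side $\eta$. On each cube, replace $\psi_l$ by its Taylor polynomial of total degree $q-1$ at a corner. Cauchy's estimate on complex lines through this corner bounds the error by $C\eta^q\leq C2^{-2m}$. We round the at most $q^d$ Taylor coefficients to accuracy $q^{-d}2^{-2m}$. Each of them is the integral over $[1,4]$ of an explicit elementary function of $\tau$, which is analytic and bounded by $2^{\poly(m)}$ on a fixed complex neighborhood of this interval. Termwise integration of its Taylor series on a fixed number of subintervals computes the rounded value in $\poly(m)$ bit operations.

Let $\wh\psi_l$ be the resulting piecewise polynomial, extended by zero. By~\eqref{eq:strip}, we have $|\psi_l-\wh\psi_l|\leq C2^{-2m}$ on all of $\R^d$. Let $[x]$ denote the center of the dyadic cell of side $2^{-3m}$ containing $x$, and set
\[
 \wh T_iv(x):=\sum_l\int_{\R^d}2^{ld}\,\wh\psi_l\bigl(2^l([x]-[y])\bigr)\tilde v(y)\,dy.
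\]
The functions $\psi_l$ are uniformly Lipschitz on $\R^d$ by~\eqref{eq:strip}, and passing to cell centers moves their argument by at most $2^{l-3m}\leq2^{-2m}$. Therefore
\[
 \bigl|\psi_l(2^l(x-y))-\wh\psi_l(2^l([x]-[y]))\bigr|\leq C2^{-2m}.
\]
We integrate this bound over $|2^l(x-y)|_\infty\leq m+1$. Outside this set, the second term vanishes and~\eqref{eq:strip} controls the first. This gives $\|T_i-\wh T_i\|_V\leq C2^{-m}+Cm^{d+1}2^{-2m}\leq C2^{-m}$.

\emph{Counting representation.}
Let $x_j$ be the center of the cell $j\in J$. Let $\rho$ range over the maps $y\mapsto(\pm y_1+2n_1,\ldots,\pm y_d+2n_d)$ with integers $n_1,\ldots,n_d$, and let $\operatorname{sgn}\rho$ be the product of the signs. Then
\[
 (\wh T_i)_{jj'}=\sum_l\sum_\rho2^{(l-3m)d}\operatorname{sgn}(\rho)\,
 \wh\psi_l\bigl(2^l(x_j-\rho(x_{j'}))\bigr).
\]
Only $\OO(m^{2d})$ maps $\rho$ contribute, since $2^{-l}\leq2m$. The condition that the argument lies in a given one of the $(2m/\eta)^d$ cubes consists of $2d$ inequalities for sums or differences of components of $j$ and $j'$. On that cube, the summand is a polynomial in $(j,j')$ of degree less than $q$, with at most $q^{2d}$ monomials. Rule (R2) gives the asserted length and size.

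The claim for $A$ follows from~\eqref{eq:A}, (R1), and~\eqref{eq:telescope}.
\end{proof}

\begin{theorem}\label{thm:representation}
Let $m\geq m_0$ and let $k\in\N$ with $2\leq k\leq m^{1/3}$. There is a uniform deterministic algorithm which, for grid data of level $m$, constructs counting representations $\wh X$ and $\wh G$ of length $2^{\OO(m/k)}$ and size $\OO(k^3)$ such that
\begin{align}\label{eq:representation}
 \|(I+A)^{-1}-\wh X\|_V+\|G-\wh G\|_V\leq C2^{-m}.
\end{align}
Given a cell $j\in J$, it also returns a rational number which differs from the solution of~\eqref{eq:pde} by at most $C2^{-m}$ on the closure of that cell.

The algorithm requests $2^{\OO(m/k)}$ counts of systems of size $\OO(k^3)$ and has no other access to the data. Apart from these counts, it takes $2^{\OO(m/k)}$ bit operations. All constants are independent of $k$.
\end{theorem}
\begin{proof}
We first pass to a matrix equation and eliminate its fine scales. We then compute the remaining coarse matrix by counting and insert its inverse into the solution formula.

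\emph{The matrix equation.}
Apply Lemma~\ref{lem:kernels} with $q=k^2$. By~\eqref{eq:stable}, we have $\|v\|_\infty\leq C\|(I+\wh A)v\|_\infty$ for $v\in V$ if $m_0$ is large enough. Thus $X:=(I+\wh A)^{-1}$ exists on $V$ and $\|X\|\leq C$. On $V$, the identity
\[
 (I+A)^{-1}-X=(I+A)^{-1}(\wh A-A)X
\]
shows that $\|(I+A)^{-1}-X\|_V\leq C2^{-m}$.

\emph{Elimination of the fine scales.}
Put $\ell:=\lceil4m/k\rceil\leq2m$. Let $P\colon V_\ell\to V$ be the inclusion and $P^\dagger\colon V\to V_\ell$ the averaging map, so that $PP^\dagger=\Pi_\ell$ and $P^\dagger P=I$. Both maps have norm one. Define $E:=\wh A(I-\Pi_\ell)$. By~\eqref{eq:smoothing} and $m/k\geq m_0^{2/3}$,
\[
 \|E\|\leq C(2^{-\ell/2}+2^{-m})\leq C2^{-2m/k}\leq2^{-m/k}\leq\tfrac12.
\]
Hence $F:=(I+E)^{-1}$ exists, $\|F\|\leq2$, and
\begin{align}\label{eq:neumann}
 \wh F:=\sum_{e<k}(-E)^e\qquad\text{satisfies}\qquad\|F-\wh F\|\leq2^{1-m}.
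\end{align}
The matrix $E$ has a representation of length $2^{\OO(m/k^2)}$ and size $\OO(k^2)$. Here it is essential that $\Pi_\ell$ has length one, although its rank is $2^{\ell d}$. By (R1), the matrix $\wh F$ has length $k\,2^{k\OO(m/k^2)}=2^{\OO(m/k)}$ and size $\OO(k^3)$.

\emph{The Schur complement.}
Define the matrix $Z:=I+P^\dagger F\wh AP$ on $V_\ell$. Since $I+\wh A=I+E+\wh APP^\dagger$, multiplication by $F$ from the left and by $X$ from the right gives
\begin{align}\label{eq:splitting}
 F=X+F\wh APP^\dagger X.
\end{align}
Applying $P^\dagger$ yields $P^\dagger F=ZP^\dagger X$. Moreover, $EP=0$ implies $FP=P$, so that $I=ZP^\dagger XP$. Thus $Z$ is invertible with $\|Z^{-1}\|\leq C$, and $P^\dagger X=Z^{-1}P^\dagger F$. Inserting this into~\eqref{eq:splitting}, we obtain the Woodbury formula
\begin{align}\label{eq:woodbury}
 X=F-F\wh A\,(PZ^{-1}P^\dagger)\,F.
\end{align}

\emph{Computation of the coarse inverse.}
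Use the indicator functions of the coarse cells as a basis of $V_\ell$. An entry of $P^\dagger\wh F\wh AP$ is $2^{-(3m-\ell)d}$ times the sum of the entries of $\wh F\wh A$ over a pair of coarse cells. By (R3), the rational matrix
\[
 \wh Z:=I+P^\dagger\wh F\wh AP
\]
is obtained exactly from $2^{2\ell d}2^{\OO(m/k)}=2^{\OO(m/k)}$ counts of size $\OO(k^3)$. By~\eqref{eq:neumann}, we have $\|Z-\wh Z\|\leq C2^{-m}$, so $\wh Z$ is invertible. Its exact inversion takes polynomial time in its encoding length $2^{\OO(m/k)}$. Round the entries of $\wh Z^{-1}$ to multiples of $2^{-m-\ell d}$ and call the result $W$. Then $\|Z^{-1}-W\|\leq C2^{-m}$.

\emph{The solution operator and its values.}
The matrix $PWP^\dagger$ is constant on each pair of coarse cells. It therefore has a representation of length $2^{2\ell d}$ and size $\OO(1)$. Set
\[
 \wh X:=\wh F-\wh F\wh A\,(PWP^\dagger)\,\wh F,
 \qquad \wh G:=\wh T_0\,\wh X\,\wh{a^{-1}}.
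\]
These expressions contain a fixed number of factors, so (R1) gives the asserted length and size. The error bound~\eqref{eq:representation} follows from~\eqref{eq:woodbury} and~\eqref{eq:telescope}. Finally, $f\in V$, and $(\wh Gf)_j$ is a row sum of the product of $\wh G$ with multiplication by $f$. Rule (R3) computes it. Since $Gf$ is continuous, the error bound holds at every point of the closed cell.
\end{proof}

By the \emph{counting bound} we mean the following case of~\cite[Theorem~1.1]{OpenAI}, as used in~\cite{FGZquad}: a deterministic algorithm counts the satisfying assignments of a $3$-CNF formula with $n\geq20$ declared variables and at most $4n$ clauses in $\poly(n)\,2^{\OO(n/\sqrt{\log n})}$ bit operations.

\begin{corollary}\label{cor:circuits}
Assume the counting bound. Let grid data of level $m\geq m_0$ be given by circuits of size at most $S$, where $m\leq S\leq m\sqrt{\log m}$, and put $\vartheta:=S/(m\sqrt{\log m})$. Then the solution of~\eqref{eq:pde} can be evaluated on any given cell $j\in J$ with error at most $C2^{-m}$ in
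\[
 2^{\OO(\vartheta^{1/4}m)}
\]
bit operations. In particular, the runtime is $2^{\OO(m/(\log m)^{1/8})}$ if $S=\OO(m)$.
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:cnf}, each count in Theorem~\ref{thm:representation} belongs to a formula with at least $m$ and at most $\OO(k^3S)$ variables. It therefore costs $2^{\OO(k^3\vartheta m)}$ bit operations, and the total runtime is $2^{\OO(m/k+k^3\vartheta m)}$. Choose $k:=\max\{2,\lfloor\vartheta^{-1/4}\rfloor\}$. This is at most $m^{1/3}$, since $\vartheta\geq(\log m)^{-1/2}$.
\end{proof}

\begin{remark}[Subexponential counting is necessary]
The following variant of the reductions in~\cite{FGZhard} gives a converse. Let $\alpha$ be a $3$-CNF formula with $n$ variables and $\OO(n)$ clauses, and let $a=1$, $b=0$, $c=0$. Cut the cube $[\frac12,\frac12+2^{-2n}]^d$ into $2^n$ equal slabs, one per assignment. Let $f$ be the indicator function of the satisfying slabs and $f'$ that of the cube. The Green's function with pole $x=(\frac14,\ldots,\frac14)$ is smooth and positive near the center of $\Omega$, so
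\[
 u(x)/u'(x)=2^{-n}\#\mathrm{SAT}(\alpha)+\OO(2^{-2n}).
\]
For large $n$, two evaluations with $m=(2d+2)n$ and $S=\OO(m)$ determine $\#\mathrm{SAT}(\alpha)$. A solver with runtime $2^{o(m)}$ thus counts in time $2^{o(n)}$.
\end{remark}

\section{Neural network coefficients}
\label{sec:networks}

For a ReLU network $\Phi$ with weight matrices $\boldsymbol W_1,\ldots,\boldsymbol W_L$, put $K_\Phi:=\prod_{\ell}\|\boldsymbol W_\ell\|_\infty$. Its realization is $K_\Phi$-Lipschitz with respect to the maximum norm. Along each coordinate line in the unit cube, its derivative has total variation at most $2K_\Phi$, as shown in the proof of~\cite[Lemma~2.1]{FGZquad}.

Fix $s\geq0$ and let $Y:=[0,1]^s$ be a parameter domain. We make the following assumptions.
\begin{itemize}
\item[(N1)] The data $a,b_i,c,f$ are realizations of ReLU networks with rational parameters on $\Omega\times Y$, and they are admissible for every $y\in Y$.
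\item[(N2)] The coefficient $a$ is $\Lambda$-Lipschitz.
\item[(N3)] We are given an integer $K\geq1$ which bounds the Lipschitz constants of all data as well as $K_{\Phi_a}$, where $\Phi_a$ is the network of $a$.
\end{itemize}
Any integer $K\geq\max\{1,\max_\Phi K_\Phi\}$ satisfies (N3). For the mean over the parameters, we additionally assume:
\begin{itemize}
\item[(N4)] We have $K_{\Phi_a}\leq\Lambda$, and $b_i$ and $c$ are $\Lambda$-Lipschitz in $y$.
\end{itemize}

Problem~\eqref{eq:divergence} is problem~\eqref{eq:pde} with $b-\nabla a$ in place of $b$. Let $u(\cdot,y)$ be its solution. If $b=0$, let $\lambda_n(y)$ be the $n$-th Dirichlet eigenvalue of $-\operatorname{div}(a\nabla\cdot)+c$, counted with multiplicity, where $n$ is fixed. From now on, constants may also depend on $s$ and $n$, and $C_k$ may in addition depend on $k$. We write $B_{\rm in}$ for the binary length of the input, which consists of the networks, $K$, a tolerance $\varepsilon\in(0,\frac12]$, and rational points $x\in\Omega$ and $y\in Y$.

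For each of the data $\varphi$, the \emph{rounded realization} $\varphi_m$ is constant on the dyadic cells of side $2^{-m}$ in $\Omega\times Y$ and equals $2^{-m}\lfloor2^m\varphi\rfloor$ at their centers. Cell indices in data equations now have $d+s$ components.

\begin{theorem}\label{thm:networks}
Assume \textup{(N1)--(N3)}. For every fixed $k\in\N$, there is a deterministic algorithm which computes each of the following quantities with error at most $\varepsilon$:
\begin{itemize}
\item[(a)] the point value $u(x,y)$;
\item[(b)] the eigenvalue $\lambda_n(y)$, if $b=0$;
\item[(c)] the mean $\int_Yu(x,y)\,dy$, if \textup{(N4)} holds.
\end{itemize}
It works at a level $m\leq C\log(K/\varepsilon)+C_k$ and requests at most $C_k(K/\varepsilon)^{C/k}$ counts of systems of size $\OO(k^7)$. Each data equation involves at most three values of rounded realizations. Apart from the counts, the algorithm takes $C_k\poly(B_{\rm in})(K/\varepsilon)^{C/k}$ bit operations.
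\end{theorem}
\begin{proof}
We may assume $k\geq8d^2$. Let $m$ be even, sufficiently large in terms of $k$ and the fixed parameters, and such that $K\leq2^{m/4}$. We show that all three quantities can be computed with error $C_k2^{-m/(16d)}$ from $C_k2^{\OO(m/k)}$ counts. The smallest such $m$ for which this error is at most $\varepsilon$ then proves the theorem.

\emph{Grid data and point values.}
For $0<\xi\leq1$, define $D_i^\xi a(x,y):=(a(x+\xi e_i,y)-a(x,y))/\xi$ if $x_i<1-\xi$, and zero otherwise. The variation bound along coordinate lines and (N2) give, for every $y$,
\begin{align}\label{eq:quotient}
 \|\partial_ia(\cdot,y)-D_i^\xi a(\cdot,y)\|_1\leq(2K_{\Phi_a}+\Lambda)\xi.
\end{align}
Take $\xi=2^{-m/2}$. For every $y$, the functions
\begin{align}\label{eq:griddata}
 a_m,\qquad b_{i,m}-D_i^\xi a_m,\qquad c_m,\qquad f_m
\end{align}
are grid data of level $m$, with $3\Lambda$ in place of $\Lambda$. We have $|\varphi-\varphi_m|\leq(K+1)2^{-m}$ for all data and $|D_i^\xi(a-a_m)|\leq2(\Lambda+1)\xi$. Together with~\eqref{eq:quotient}, this shows that~\eqref{eq:griddata} differs from $a$, $b_i-\partial_ia$, $c$, $f$ by at most $C2^{-m/4}$ in $L^1(\Omega)$. By~\eqref{eq:perturbation}, the solution changes by at most $C2^{-m/(8d)}$, uniformly in $x$ and $y$. Part~(a) follows from Theorem~\ref{thm:representation}, with the parameter index fixed by linear constraints.

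\emph{Eigenvalues.}
Let $G$ be the exact solution operator of~\eqref{eq:divergence} at $y$. It extends to a compact, positive, self-adjoint operator on $L^2(\Omega)$. By the min-max principle, its $n$-th largest eigenvalue $\mu_n=1/\lambda_n$ lies in $[\mu_*,1]$, with a rational $\mu_*>0$ depending only on $d,\Lambda,n$. Theorem~\ref{thm:representation} with $k^2$ in place of $k$, combined with~\eqref{eq:perturbation}, gives a representation $\wh G$ of length $2^{\OO(m/k^2)}$ and size $\OO(k^6)$ with $\|G-\wh G\|_V\leq C2^{-m/(8d)}$.

Put $\ell:=\lceil m/k\rceil$, $\Pi:=\Pi_\ell$, and $Q:=I-\Pi$. Since $G$ maps $L^2$ boundedly into $H^1_0$, the Poincar\'e inequality bounds the $L^2$ operator norm of $QG$ by $C2^{-\ell}\leq\mu_*/2$. For $\mu\geq\mu_*$, the operator $QGQ-\mu$ is therefore negative definite on the range of $Q$. The Schur complement of $G-\mu$ on $V_\ell$ is
\begin{align}\label{eq:feshbach}
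 Z(\mu):=\Pi G\Pi-\mu+\Pi GQ(\mu-QGQ)^{-1}QG\Pi
 =-\mu+\sum_{e\geq0}\mu^{-e}\,\Pi G(QG)^e\Pi.
\end{align}
Block elimination shows that $Z(\mu)$ and $G-\mu$ have the same number of positive eigenvalues and kernels of the same dimension. Hence the $n$-th largest eigenvalue $\zeta(\mu)$ of $Z(\mu)$ vanishes at $\mu_n$. Moreover, $Z(\mu)+\mu$ is nonincreasing in $\mu$. Thus $\zeta(\mu)$ has the sign of $\mu_n-\mu$, and
\begin{align}\label{eq:sign}
 |\zeta(\mu)|\geq|\mu-\mu_n|.
\end{align}

Truncating~\eqref{eq:feshbach} to $e<k$ causes an error of at most $C_k2^{-m}$. In the remaining terms, replace $G$ by $\wh G$. By~\eqref{eq:telescope}, the error in the row sum norm is at most $C_k2^{-m/(8d)}$. The error in the spectral norm is larger by a factor of at most $2^{\ell d/2}$, and so is at most $C_k2^{-m/(16d)}$ because $k\geq8d^2$. Each matrix $\wh G(Q\wh G)^e$ with $e<k$ has length $2^{\OO(m/k)}$ and size $\OO(k^7)$. Rule (R3) computes its compression to $V_\ell$, which we then symmetrize.

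Now perform $m$ bisection steps on $[\mu_*,1]$, using the sign of the $n$-th largest eigenvalue of this rational symmetric approximation of $Z(\mu)$. The sign is computable in time polynomial in the encoding length of the matrix. By~\eqref{eq:sign}, it is correct unless $|\mu-\mu_n|\leq C_k2^{-m/(16d)}$. We therefore obtain $\mu_n$, and hence $\lambda_n$, with error $C_k2^{-m/(16d)}$.

\emph{Means.}
By the first step, it suffices to treat the grid data~\eqref{eq:griddata}. Let $A(y)$ be their operator~\eqref{eq:A}, and put $X(y):=(I+A(y))^{-1}$. Split $Y$ into $2^{\OO(m/k)}$ dyadic cubes of side $\eta:=2^{-\lceil m/k\rceil}$. Fix one cube and a point $y_0$ in it, and let $y$ range over this cube.

Assumptions (N2) and (N4), together with~\eqref{eq:quotient} for the step $\eta^{1/2}$, give
\[
 \|\partial_ia(\cdot,y)-\partial_ia(\cdot,y_0)\|_1\leq C\eta^{1/2}.
\]
Since $2^{-m/4}\leq\eta^{1/2}$, the first three entries of~\eqref{eq:griddata} at $y$ and at $y_0$ also differ by at most $C\eta^{1/2}$ in $L^1(\Omega)$. Hence
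\[
 H(y):=A(y)-A(y_0)=\sum_{i=0}^dw_iT_i,
 \qquad\|w_i\|_\infty\leq C,\qquad\|w_i\|_{2d}\leq C\eta^{1/(4d)}.
\]
The operator $H(y)$ need not be small on $L^\infty(\Omega)$. However, $\|H(y)v\|_{2d}\leq C\eta^{1/(4d)}\|v\|_\infty$, and~\eqref{eq:Lp} yields
\[
 \|H(y)X(y_0)H(y)\|\leq C\eta^{1/(4d)}.
\]
Iterate the identity $X(y)=X(y_0)-X(y_0)H(y)X(y)$ a total of $8dk$ times. The remainder contains $4dk$ of these small factors, so
\[
 \Bigl\|X(y)-\sum_{e<8dk}\bigl(-X(y_0)H(y)\bigr)^eX(y_0)\Bigr\|\leq C_k\eta^k\leq C_k2^{-m}.
\]

Let $\wh X_0$ be the representation of $X(y_0)$ from Theorem~\ref{thm:representation} with $k^2$ in place of $k$. Apply Lemma~\ref{lem:kernels} with $q=k^2$ to the other operators. Up to an error $C_k2^{-m}$, the solution for the grid data at $(x,y)$ is an entry of
\begin{align}\label{eq:parametric}
 \sum_{e<8dk}\wh T_0\bigl(-\wh X_0(\wh A(y)-\wh A(y_0))\bigr)^e\,\wh X_0\,\wh{a_m^{-1}}(y)\,f_m(\cdot,y).
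\end{align}
Each term has $\OO(k)$ factors of length $2^{\OO(m/k^2)}$ and size $\OO(k^6)$. The entry is thus a linear combination of $2^{\OO(m/k)}$ counts of size $\OO(k^7)$. By the last assertion of Lemma~\ref{lem:kernels}, the coefficients of this combination do not depend on $y$, which enters only through its cell index in the data equations. Let all factors share the $s$ variables of this index, restrict them to the cube, and include them in the count. After multiplication by $2^{-ms}$, this gives the exact integral of the entry of~\eqref{eq:parametric} over the cube. Summation over the cubes proves~(c).
\end{proof}

\begin{corollary}\label{cor:networks}
Under the assumptions of Theorem~\ref{thm:networks}, and for every $\delta>0$, each of its three quantities can be computed deterministically with error at most $\varepsilon$ in
\begin{align}\label{eq:runtime}
 \poly(B_{\rm in})\,(K/\varepsilon)^\delta
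\end{align}
bit operations, in each of the following cases.
\begin{itemize}
\item[(i)] The depth of the networks is bounded by a fixed $L$. No hypothesis on counting is needed.
\item[(ii)] The counting bound holds, and the rounded realizations at the level $m$ of Theorem~\ref{thm:networks} are supplied as circuits of size at most $S(m)$, for a fixed function with $m\leq S(m)=o(m\sqrt{\log m})$.
\item[(iii)] The networks are arbitrary, and the following hypothesis holds. For every $\delta'>0$, a deterministic algorithm integrates every rational ReLU network with realization $[0,1]\to[0,1]$ to accuracy $\varepsilon'$, in time $(1/\varepsilon')^{\delta'}$ times a polynomial in its encoding length.
\end{itemize}
The polynomial in~\eqref{eq:runtime}, including its degree, may depend on $\delta$ and on all fixed parameters.
\end{corollary}
\begin{proof}
Fix $k$ so large that the exponent $C/k$ in Theorem~\ref{thm:networks} is at most $\delta/2$. The counting systems then have bounded size. Since $m\leq C\log(K/\varepsilon)+C_k$, it suffices to compute each count in $\poly(B_{\rm in},m)2^{\beta m}$ bit operations, for an arbitrarily small fixed $\beta>0$.

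\emph{Case \textup{(i)}.}
Partition the input space of a network according to its activation patterns. On a set where the patterns of the preceding layers are fixed, the preactivations of the next layer are affine. A layer of width $w$ splits this set into $\OO(w^{d+s})$ parts, which can be enumerated by linear programming. For fixed $L$, we thus obtain in polynomial time a partition into polynomially many sets. Each is defined by strict and nonstrict rational linear inequalities, and the realization is affine on it. On such a set, the integer $2^m\varphi_m(\nu)$ is the floor of an affine function of $\nu$ and is determined uniquely by two linear inequalities.

A counting system involves a bounded number of network evaluations. Introduce a variable for each rounded value. Distinguish cases according to the set containing each evaluation point, and according to the two cases in the definition of $D_i^\xi$. After clearing denominators, strict inequalities between integers become nonstrict ones. The count is then a sum of polynomially many numbers of lattice points of rational polytopes of bounded dimension. Barvinok's algorithm~\cite{Barvinok} counts the lattice points of a rational polytope of fixed dimension in polynomial time. Each count therefore takes $\poly(B_{\rm in},m)$ bit operations.

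\emph{Case \textup{(ii)}.}
The data~\eqref{eq:griddata} have circuits of size $\OO(S(m))$. Lemma~\ref{lem:cnf} and the counting bound give the cost $2^{\OO(k^7S(m)/\sqrt{\log m})}=2^{o(m)}$ per count.

\emph{Case \textup{(iii)}.}
Exact rational arithmetic provides data circuits of size $\poly(B_{\rm in},m)$. By Lemma~\ref{lem:cnf}, we must count the accepted inputs of a circuit of size $\poly(B_{\rm in},m)$ with $p=\OO(k^7m)$ input bits. We use the standard simulation of circuits by networks, cf.~\cite{FGZhard}. With the ReLU $\sigma$ and $t_0\in[0,1)$, set for $i=1,\ldots,p$
\[
 z_i:=\sigma\bigl(2^{2p+2}(t_{i-1}-\tfrac12)\bigr)-\sigma\bigl(2^{2p+2}(t_{i-1}-\tfrac12)-1\bigr),
 \qquad t_i:=2t_{i-1}-z_i.
\]
The numbers $z_i$ lie in $[0,1]$. They are the first $p$ binary digits of $t_0$ outside a set of measure at most $p2^{-2p-2}\leq2^{-p-3}$. Feed them into the circuit, with AND realized by $\sigma(z+z'-1)$ and NOT by $1-z$. The result is a network of polynomial size with values in $[0,1]$. Its integral differs from $2^{-p}$ times the count by at most $2^{-p-3}$. Quadrature with $\varepsilon'=2^{-p-2}$ thus determines the count, and a sufficiently small $\delta'$ gives the required runtime.
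\end{proof}

Case~(ii) includes data whose linear pieces cannot be enumerated within the runtime~\eqref{eq:runtime}. For example, let $c$ have a scaled copy of a fixed piecewise linear bump in each cell of side $2^{-l}$ which is accepted by a Boolean circuit of size $\OO(l)$. This is a ReLU network of size polynomial in $l$ with up to $2^{ld}$ bumps, Lipschitz constant of order $2^l$, and $S(m)=\OO(m)$.

\begin{remark}[Access to the weights is necessary]
Even in case~\textup{(i)}, no deterministic method which only evaluates the data attains~\eqref{eq:runtime} for all $\delta$. Let $a=1$, $b=0$, $c=0$, and suppose that the method uses at most $N$ evaluations for $f=0$. They miss a dyadic cube of side $2h\sim N^{-1/d}$ in $[\frac12,\frac34]^d$, with center $x^*$. The method cannot distinguish zero from
\[
 f(x)=\sigma\Bigl(1-h^{-1}\sum_{i=1}^d|x_i-x_i^*|\Bigr).
\]
This network has two hidden layers, encoding length $\OO(\log N)$, and $K=\OO(N^{1/d})$. It changes the solution at $(\frac14,\ldots,\frac14)$ by an amount of order $1/N$. Such methods therefore have order at most one.
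\end{remark}

\end{document}
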